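# What Spectral Diffusion Can Generate from the Eigenvectors of a Random Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Graph Spectral Diffusion Model (GSDM) of Luo, Mo and Pan generates new eigenvalues and attaches them to the eigenvectors of a training graph. We determine which graphs this can produce, in the sense of dense graph limits, for almost every training graph. The main result is a universality law for $G(n,1/2)$ that holds simultaneously for all spectra, including those chosen after seeing the eigenvectors. The affine part of the spectrum copies the training graph. On the remaining part, the eigenvectors act like Gaussian vectors independent of that graph. The attainable limits therefore form one explicit family of Gaussian latent models. This family excludes all but degenerate stochastic block models, and it gives the exact optimal reconstruction error of the $\alpha$-quantile GSDM.

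## 1 Introduction

GSDM [1] gains its speed by diffusing $n$ eigenvalues in place of $n^2$ adjacency entries. Its sampler draws an eigenvector matrix $U$ from the training set, generates a spectrum $\mu$, and returns $U\operatorname{diag}(\mu)U^\top$. The analysis in [1] bounds the error in recovering a graph from its own eigenvectors. It does not ask which other graphs these eigenvectors can express.

The obstacle is that the score networks receive $U$ as an input [1, Algorithm 2]. The spectrum can thus be an arbitrary function of the training graph, with $n$ free parameters available to exploit irregularities in the eigenvectors. A limit theorem for each fixed spectral filter does not control such choices.

We show that this freedom yields only Gaussian latent structure and a noisy copy of the training graph. There are three contributions.

- We prove a Gaussian law for the entries of $U\operatorname{diag}(\mu)U^\top$, jointly with the training graph, with no assumption on the regularity, rank or size of $\mu$.
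- We characterize the limits of the rounded outputs. Every output is close to an explicit model, and every such model is attained.
- We deduce that generic community structure cannot be generated, and we find the optimal eigenvalues for spectral truncation.

## 2 Related Work

Some spectral generators also generate eigenvectors [2], [3], and our results do not restrict them. Work on spectral templates [4], [5] asks when eigenvectors identify a graph that they diagonalize, whereas a rounded output need not be diagonalized by $U$. Feige and Grinberg [6] use particular reweightings of the eigenvectors of $G(n,1/2)$ to study the theta function. The limit family below is a Gaussian form of Hoff's additive and multiplicative effects model [7].

Two results are closest to ours. Pizzo, Renfrew and Soshnikov [9], extending Lytova and Pastur [8], show that an off-diagonal entry of a fixed smooth function of a Wigner matrix is asymptotically a multiple of the original entry plus independent Gaussian noise. Deterministic mesoscopic functions are treated in [10]. Backhausz and Szegedy [15] prove Gaussianity simultaneously for all almost eigenvectors of a random regular graph, and for tuples of bounded size with nearby eigenvalues. Eigenvector universality [11]–[14] concerns eigenvector projections specified in advance. Our statement involves all $n$ eigenvectors, with weights chosen after the graph is seen.

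Our low-rank argument follows the entropy strategy of [15], with a small-ball estimate based on the Fourier and Brascamp–Lieb method of [17]. Our full-rank argument uses Zhai's method [16] of combining Lindeberg replacement with Talagrand's transport inequality.

## 3 Preliminaries

### 3.1 Notations

Let $A$ be the adjacency matrix of $G(n,1/2)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_l$. With $J=\mathbf 1\mathbf 1^\top$, put
$$S=2A-J+I,\qquad \zeta=S\mathbf 1/\sqrt n,\qquad \theta_l=2\lambda_l/\sqrt n .$$
Thus $S$ records edges as signs, and $\zeta$ lists the standardized degrees.

We write $\rho$ for the semicircle law on $[-2,2]$ and $\Phi$ for the normal distribution function. The norm $\|\cdot\|$ is Euclidean for vectors and operator for matrices. For matrices, $\tau=\operatorname{tr}/n$ and $\|\cdot\|_2=\|\cdot\|_F/\sqrt n$. The average over $i,j\in[n]$ is written $\operatorname{av}$, and "whp" means with probability tending to one.

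### 3.2 Generation from a Fixed Eigenbasis

**Definition 1 (Outputs).** For $\mu\in\mathbb R^n$, let $M_\mu=\sum_l\mu_lu_lu_l^\top$. The output graph $\widehat A_\mu$ joins $i\ne j$ when $(M_\mu)_{ij}>1/2$. Let $\mathcal O_k(A)$ be the set of laws, as $\mu$ varies, of the pair of graphs induced by $(A,\widehat A_\mu)$ on $k$ independent uniform vertices.

This covers every score network, noise schedule and solver.

## 4 Methodology

Section 4.1 isolates the part of a spectrum that copies the training graph. Section 4.2 defines the limit family, and Section 4.3 states the results.

### 4.1 Copy and Residual

For $\nu=(\nu_2,\dots,\nu_n)$, let $R_\nu=n\sum_{l\ge2}\nu_lu_lu_l^\top$. Define
$$\mathcal V=\Big\{\nu:\ \|\nu\|\le1,\ \sum_{l\ge2}\nu_l=\sum_{l\ge2}\nu_l\lambda_l=0\Big\}.$$
Least squares gives $\mu_l=\kappa_0+\kappa_1\lambda_l+ns\nu_l$ for $l\ge2$, with $s\ge0$ and a unit vector $\nu\in\mathcal V$. Hence
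$$M_\mu=\kappa_0I+\kappa_1A+\kappa_2\,nu_1u_1^\top+sR_\nu,\qquad \kappa_2=(\mu_1-\kappa_0-\kappa_1\lambda_1)/n. \tag{1}$$

### 4.2 Gaussian Latent Model

**Definition 2 (Limit Family).** Take $t_0,t_1\in[-\infty,\infty]$, $\sigma\ge0$ and real numbers $c_l$ with $2c_0^2+\sum_{l\ge1}c_l^2+\sigma^2=1$. Let $A^*_{ab}$ be fair bits and $\xi_{al},g_{ab}$ standard Gaussians, all independent. For $a<b$, set
$$Z_{ab}=c_0(\xi_{a0}+\xi_{b0})+\sum_{l\ge1}c_l\xi_{al}\xi_{bl}+\sigma g_{ab},\qquad \widehat A^*_{ab}=\mathbf 1\{Z_{ab}>t_{A^*_{ab}}\}.$$
Let $\mathcal M_k$ be the set of laws of $(A^*,\widehat A^*)$ on $k$ vertices.

### 4.3 Theoretical Analysis

All proofs are in Appendix A.

**Proposition 1 (Universality for All Spectra).** Fix $k$. Given $A$ and $\nu$, consider the laws of
$$\Big((\zeta_{i_a})_a,\ \big(S_{i_ai_b},(R_\nu)_{i_ai_b}\big)_{a<b}\Big)\quad\text{and}\quad\Big((\xi_{a0})_a,\ \big(2A^*_{ab}-1,\textstyle\sum_l\nu_l\xi_{al}\xi_{bl}\big)_{a<b}\Big),$$
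where $i_1,\dots,i_k$ are independent uniform vertices. The supremum over $\nu\in\mathcal V$ of their Lévy–Prokhorov distance tends to zero in probability.

**Remark 1.** Sign matrices have no rotational symmetry, so the proof creates an approximate one. We flip a fraction of order $\varepsilon$ of the signs and couple the flips with Gaussian noise. The two perturbed matrices have nearly the same spectral projections, even on scales much finer than $\varepsilon$. On such a scale $1/m$, rotating the eigenvectors of the Gaussian perturbation costs relative entropy $O(n^2/(\varepsilon m^2))$. The concentration gained has the larger exponent $n^2/m$.

**Proposition 2 (Attainable Graphs).** For every $k$, the set $\mathcal M_k$ is compact. The Hausdorff distance, in total variation, between $\mathcal O_k(A)$ and $\mathcal M_k$ tends to zero in probability.

**Corollary 1 (Communities).** Let $W$ be a nonconstant stochastic block model, that is, a step graphon with blocks of positive measure. Suppose some edge probability lies outside $\{0,\frac12,1\}$. Then there is $\delta>0$ such that whp every $\widehat A_\mu$ has cut distance at least $\delta$ from $W$.

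**Remark 2.** Some exception is necessary, since $c_1=1$ and $t_0=t_1=0$ give two disjoint equal cliques. Two communities with densities $0.7$ inside and $0.05$ across are unattainable.

**Corollary 2 (Optimal $\alpha$-Quantile Reconstruction).** Let $\mathcal I\subset[-2,2]$ be an interval with $\rho(\mathcal I)=1-\alpha\in(0,1)$. Let the set $D\subset\{2,\dots,n\}$ of discarded indices differ from $\{l:\theta_l\in\mathcal I\}$ in $o(n)$ elements. Put $v=\min_c\int_{\mathcal I}(x-c)^2d\rho$. Then, in probability,
$$\min_{\mu:\ \mu|_D=0}\ \operatorname{av}\big|(\widehat A_\mu)_{ij}-A_{ij}\big|\ \longrightarrow\ \Phi\Big(-\sqrt{(1-v)/v}\Big).$$
The limit is attained by subtracting the mean of the discarded eigenvalues from each retained eigenvalue.

## 5 A Worked Example

The table gives the limiting fraction of wrong pairs for $\alpha=1/2$. Its entries are evaluated from the formulas, and no experiments were run.

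| Eigenvectors retained | Eigenvalues used | Error |
|---|---|---|
| Largest $\lambda_l$ | original | 2.9% |
| Largest $\lambda_l$ | optimal | 0.65% |
| Largest $\lvert\lambda_l\rvert$ | optimal | 0.19% |

In the first row, regressing $\max(x,0)$ on $1,x$ under $\rho$ gives the error $\Phi\big(-(1-64/(9\pi^2))^{-1/2}\big)$. The second row has $v=\frac12-32/(9\pi^2)$, and the third has $v\approx0.1063$. Thus a constant shift reduces the error in the first row more than fourfold, and no learned spectrum on those eigenvectors does better.

## 6 Conclusion

For almost every training graph, the range of eigenvalue-only generation is the Gaussian latent family of Definition 2. The result gives no convergence rate and does not detect changes to $o(n^2)$ edges. Other edge densities, and sparse training graphs such as molecules, are not covered.

## Appendix A: Proof Details

### A.1 Standard Tools

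Let $N=n(n+1)/2$. Let $(E_e)$ be the orthonormal basis of symmetric matrices formed by $e_ie_i^\top$ and $(e_ie_j^\top+e_je_i^\top)/\sqrt2$. A *Wigner matrix* here is $\sqrt{2/n}\sum_ex_eE_e$, with i.i.d. centered subgaussian coordinates of variance one. Gaussian coordinates give the GOE.

Let $H$ be the Wigner matrix with sign coordinates that equals $S/\sqrt n$ off the diagonal, and let $v_0=\mathbf 1/\sqrt n$. Terms $o(1)$ refer to $n\to\infty$ with all other parameters fixed, on events holding whp.

**(T1)** A Wigner matrix $Y$ has $\|Y\|\to2$ and spectral distribution tending to $\rho$. For fixed continuous $f$, we have $v_0^\top f(Y)v_0\to\int f\,d\rho$ and $\max_{ij}|f(Y)_{ij}-\delta_{ij}\int f\,d\rho|\to0$. These limits hold in probability. Independent Wigner matrices are asymptotically free [18], [19].

**(T2)** For $f\in C_c^\infty$, the entry $\sqrt nf(H)_{12}$ converges in law to $(\int xf\,d\rho)S_{12}$ plus an independent centered Gaussian of variance $\operatorname{Var}_\rho f-(\int xf\,d\rho)^2$ [9, Theorem 2.3]. Adding linear functions to $f$ on $[-3,3]$ shows that the convergence is joint with $S_{12}$.

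**(T3)** For any law $P$, $W_2(P,N(0,sI))^2\le2s\,\mathrm{KL}(P\|N(0,sI))$ [20].

**(T4)** If unit vectors $q_e$ and weights $c_e>0$ satisfy $\sum c_eq_eq_e^\top=I$, then $\mathbb E\prod f_e(\langle g,q_e\rangle)^{c_e}\le\prod(\mathbb Ef_e(g_1))^{c_e}$ for $f_e\ge0$ and standard Gaussian $g$ [21].

**(T5)** A 1-Lipschitz function on $\prod_jSO(n_j)$, with the Frobenius metric, deviates from its Haar mean by $t$ with probability at most $C\exp(-ct^2\min_jn_j)$ [22].

**(T6)** A Gaussian polynomial of degree at most two and variance one lies in a given interval of length $\delta$ with probability at most $C\sqrt\delta$ [23].

We also use the data-processing bound
$$\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2. \tag{2}$$

### A.2 Proof of Proposition 1

We state three lemmas, deduce the proposition, and then prove the lemmas.

**Lemma 1 (Eigenvectors of $A$).** Whp,
$$\|nu_1u_1^\top-J-(\zeta\mathbf 1^\top+\mathbf 1\zeta^\top)/\sqrt n\|_F=o(\sqrt n),\qquad \sum_{l\ge2}\langle v_0,u_l\rangle^2=O(1/n),$$
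$$\sum_{l\ge2}\|(H-\theta_l)u_l\|^2=O(1),\qquad \max_{l\ge2}\|(H-\theta_l)u_l\|=o(1).$$
For each $\beta>0$ there is $\eta>0$ such that whp $\sum_{i\in T}u_l(i)^2\le\beta$ for all $l\ge2$ and $|T|\le\eta n$.

Fix real frequencies $t_a,t_{ab}$, on which constants may depend. Define
$$\chi(z,R)=n^{-k}\sum_{i_1,\dots,i_k}\exp\Big(\mathrm i\sum_at_az_{i_a}+\mathrm i\sum_{a<b}t_{ab}R_{i_ai_b}\Big).$$
Let $\chi^*(\nu)$ be the corresponding expectation for the Gaussian array in Proposition 1. The function $\chi$ is Lipschitz for the norm $\|z\|/\sqrt n+\|R\|_F/n$, and $\chi^*$ is Lipschitz for $\|\nu\|$.

**Lemma 2 (Low Rank).** For each $\gamma>0$ there is $\eta>0$ such that, for large $n$ and with probability at least $1-\gamma$, we have $|\chi(\zeta,R_\nu)-\chi^*(\nu)|\le\gamma$ for all $\|\nu\|\le1$ with at most $\eta n$ nonzero coordinates.

An *$\eta$-family* is a set of at most $e^{\eta n^2}$ complex $n\times n$ arrays with entries of modulus at most one.

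**Lemma 3 (Bounded Spectrum).** For all $K,\gamma>0$ there is $\eta>0$ with the following property. Fix a deterministic $\eta$-family $\mathcal Y$. For large $n$, with probability at least $1-\gamma$,
$$\Big|\operatorname{av}Y_{ij}\Big(S_{ij}^re^{\mathrm i\sqrt nB_{ij}}-\mathbf 1_{r=0}\,e^{-\|B\|_2^2/2}\Big)\Big|\le\gamma$$
for all $Y\in\mathcal Y$, all $r\in\{0,1\}$, and all symmetric $B$ with $\|B\|\le K$ and $\|HB-BH\|_2,|\tau B|,|\tau(HB)|\le\eta$.

*Proof of Proposition 1.* The laws have bounded second moments whp, so they are tight and their characteristic functions are equicontinuous. It therefore suffices to compare $\chi$ with $\chi^*$ at fixed frequencies, uniformly in $\nu$, after inserting a monomial $\prod S_{i_ai_b}^{r_{ab}}$ with $r_{ab}\in\{0,1\}$. The model value of a nonconstant monomial is zero.

Fix a small $\gamma$. Choose $K_1\ge1/\gamma$ so that $K_1^{-2}$ is below the $\eta$ of Lemma 2. Given $K_q$, let $\eta_q$ come from Lemma 3 with norm bound $CK_q$ and accuracy $\gamma^3$. Choose $K_{q+1}>K_q$ so large that the matrices of rank at most $n/K_{q+1}^2$ and Frobenius norm at most $n$ have a $\gamma n$-net of size $e^{\eta_qn^2/2}$.

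Let $\mathcal Y_q$ consist of the arrays $y_iy'_je^{\mathrm it_{ab}L_{ij}}$, where $L$ is in this net and the entries of $y,y'$ lie in a $\gamma$-net of the unit disc. With probability $1-O(\gamma)$, Lemma 2 applies, and so does Lemma 3 for every $q\le\lceil\gamma^{-2}\rceil$.

Given $\nu\in\mathcal V$, choose such a $q$ for which the coordinates with $K_q<\sqrt n|\nu_l|\le K_{q+1}$ have norm at most $\gamma$. Let $\nu'$ and $\nu''$ contain the coordinates below and above this range, and put $B'=R_{\nu'}/\sqrt n$. Then $\|B'\|\le K_q$, and $\|HB'-B'H\|_2=o(1)$ by Lemma 1.

The coordinates outside $\nu'$ have $\ell^1$-norm at most $\sqrt n/K_q$. Since $\nu\in\mathcal V$, both $\tau B'$ and $\tau(HB')$ are $O(\gamma)$. Hence $B=B'-(\tau B')I-\tau(HB')H$ is within $O(\gamma)$ of $B'$, and each $t_{ab}B$ satisfies the hypotheses of Lemma 3.

At cost $O(\gamma)$, replace $R_\nu$ by $\sqrt nB+L$, where $L$ is a net point close to $R_{\nu''}$. Now treat the pairs $a<b$ one at a time. With all other indices fixed, the factors not belonging to this pair have the form $y_{i_a}y'_{i_b}$. So Lemma 3 replaces $S_{i_ai_b}^{r_{ab}}e^{\mathrm it_{ab}\sqrt nB_{i_ai_b}}$ by $\mathbf 1_{r_{ab}=0}e^{-t_{ab}^2\|\nu'\|^2/2}$, at cost $O(\gamma)$.

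The average that remains is $\chi^*(\nu'')+O(\gamma)$, by Lemma 2. The Gaussian model gives the same product, by the central limit theorem and $\max|\nu'_l|=o(1)$. Finally let $\gamma\to0$. ∎

### A.3 Proof of Lemma 1

Write $2A/\sqrt n=\sqrt n\,v_0v_0^\top+H-D'$, with $D'$ diagonal and $\|D'\|=O(n^{-1/2})$. First-order perturbation gives $u_1=v_0+\zeta/n+o(n^{-1/2})$, up to sign. This proves the first two bounds. The third follows from
$$(H-\theta_l)u_l=-\sqrt n\langle v_0,u_l\rangle v_0+D'u_l .$$

By interlacing, $|\theta_l|\le2+o(1)$ for $l\ge2$. Fix a small $w$ and apply the spectral projection of $H$ on $[\theta_l-w,\theta_l+w]$ to this identity. By (T1), the projection of $v_0$ has squared norm at least $cw^{3/2}$, uniformly in $l$. Thus $\sqrt n|\langle v_0,u_l\rangle|\le Cw^{1/4}$, which gives the fourth bound.

For the last claim, fix $T$ of size $\lfloor\eta n\rfloor$ and $\theta$ in a $w$-net of $[-2,2]$. Let $\Pi$ be the spectral projection of $H_{T^cT^c}$ on $[\theta-w,\theta+w]$. It is independent of $H_{T^cT}$. For small $\eta$, interlacing shows that whp all these projections have rank at least $cw^{3/2}n$.

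Given such a rank, the Hanson–Wright inequality and a net give $\|\Pi H_{T^cT}a\|\ge c'w^{3/4}\|a\|$ for all $a$, except with probability $2\cdot9^{\eta n}e^{-c''w^{3/2}n}$. For small $\eta$ this survives a union bound over $T$ and $\theta$. Taking $\theta$ nearest to $\theta_l$, the fourth bound gives $\|\Pi H_{T^cT}(u_l)_T\|\le2w+o(1)$. Hence $\|(u_l)_T\|\le Cw^{1/4}$. ∎

### A.4 Proof of Lemma 2

**Lemma 4 (Small Balls).** For each $\beta\in(0,1)$ there is $L$ with the following property. Let $Q$ be an orthogonal projection of rank $d$ in $\mathbb R^N$ with $\sum_{e\in\Omega}Q_{ee}\le\phi d$ whenever $|\Omega|\le Ld$. Let $y=Qy$ and $\|y\|^2\le3d$. For uniform signs $x$ and any $R\ge0$,
$$\mathbb P(\|Qx-y\|\le R)\le\beta^{(1-\phi)d}\exp\Big(\frac{R^2}{2\beta^2}+R\|y\|-\frac{\|y\|^2}2\Big).$$

*Proof.* Tilt the law of $x$ by $e^{\langle x,y\rangle}$. On the event, $\langle x,y\rangle\ge\|y\|^2-R\|y\|$, and the normalizing constant is $\prod\cosh y_e\le e^{\|y\|^2/2}$. So the probability is at most the exponential in the statement times the tilted mean of $e^{-\|Qx-y\|^2/(2\beta^2)}$.

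Let $\varphi_e$ be the tilted characteristic function of $x_e$, so that $|\varphi_e(t)|^2=1-\sin^2t/\cosh^2y_e$. Put $c_e=Q_{ee}$ and omit coordinates with $c_e=0$. By the Gaussian Fourier formula and (T4), the tilted mean is at most
$$\mathbb E\prod_e|\varphi_e((Qg)_e/\beta)|\le\prod_e\Big(\mathbb E|\varphi_e(\sqrt{c_e}\,g_1/\beta)|^{1/c_e}\Big)^{c_e}.$$
As $(c_e,y_e)\to0$, the inner expectation tends to $(1+\beta^{-2})^{-1/2}<\beta$. It is therefore at most $\beta$ when $c_e,|y_e|\le\delta(\beta)<1$. At most $4d/\delta^2$ coordinates fail this condition, and their factors are at most one. Take $L=4/\delta^2$. ∎

*Proof of Lemma 2.* We choose $\beta$ small, then $\eta$ small in terms of $\beta$, then $n$ large. The symbol $\iota$ denotes any bound that tends to zero with $\beta$ under these choices. Let $n_0=\lfloor\eta n\rfloor$, and suppose the conclusion fails with probability at least $\gamma$.

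**Fixing the weights.** List the support of a bad $\nu$ in decreasing order of $|\nu_l|$, padded to length $n_0$. Approximate the list of weights within $\beta$, and each corresponding $\theta_l$ within $\beta^2/2$. There are at most $(C/\beta^3)^{n_0}$ outcomes.

So there are deterministic $\vartheta_l\in[-2,2]$ and $c$, with $\|c\|\le1$ and $|c_l|$ nonincreasing, and an event $\mathcal A$ of probability at least $e^{-\beta n}$ with the following properties. On $\mathcal A$, the estimates of (T1) and Lemma 1 hold, and some distinct $v_1,\dots,v_{n_0}\in\{u_2,\dots,u_n\}$, chosen as functions of $H$, satisfy
$$\|(H-\vartheta_l)v_l\|\le\beta^2,\qquad \Big|\chi\Big(\zeta,n\sum_lc_lv_lv_l^\top\Big)-\chi^*(c)\Big|\ge\gamma/2. \tag{3}$$
We condition on $\mathcal A$ from now on.

**Smoothing.** With independent $g_l\sim N(0,I/n)$, define
$$w_0=Hv_0+\beta g_0,\qquad w_l=v_l+\beta\big((H-\vartheta_l)^2+\beta\big)^{-1/2}g_l .$$
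Fix $1\le p\le n_0+1$. Put $W=(w_0,\dots,w_{p-1})$ and $\Theta=\sum_{1\le l<p}\vartheta_l^2$. Let $h$ denote differential entropy, and let $h_0=h(g_0)$. Since $\int\log|x-\vartheta|\,d\rho=\vartheta^2/4-1/2$ on $[-2,2]$,
$$h(W\mid H)\ge ph_0+pn\log\beta-\tfrac n4\Theta+\tfrac n2(p-1)-\iota pn. \tag{4}$$

**Information about $H$.** Put $V=(v_0,v_1,\dots,v_{p-1})$ and $\widetilde V=(v_0,w_1,\dots,w_{p-1})$. By Lemma 1, $V$ is within $o(1)$ of an isometry. Gaussian norm bounds show that, with probability $1-o(1)$ uniformly in $p$,
$$\|\widetilde V-V\|\le C\sqrt\beta,\qquad \|H\widetilde V-(w_0,\vartheta_1w_1,\dots,\vartheta_{p-1}w_{p-1})\|_F\le(1+\iota)\beta\sqrt p. \tag{5}$$
For fixed $W$, let $\mathcal K(W)$ be the set of $H\in\mathcal A$ satisfying (5). Assuming it is nonempty, we bound its unconditioned probability.

Let $P$ project onto the columns of $\widetilde V$, and set $QZ=Z-(I-P)Z(I-P)$. This is an orthogonal projection on symmetric matrices, of rank $d=pn-p(p-1)/2$, and
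$$\|QZ\|_F^2=2\|ZP\|_F^2-\|PZP\|_F^2\le(2+\iota)\|Z\widetilde V\|_F^2 .$$
Project the target in (5) orthogonally onto the range of $Z\mapsto Z\widetilde V$, and take its preimage in the range of $Q$. In the sign coordinates $x=\sqrt{n/2}\,H$, this gives $y=Qy$, depending only on $W$, with $\|Qx-y\|^2\le(1+\iota)\beta^2pn$ on $\mathcal K(W)$.

Any $H\in\mathcal K(W)$ has $\|HP\|_F^2=1+\Theta\pm\iota p$ and $\|PHP\|_F^2=\Theta\pm\iota p$. Hence $\|y\|^2=\frac n2(2+\Theta)\pm\iota pn\le3d$.

To check the remaining hypothesis of Lemma 4, note that $Q_{ee}\le P_{ii}+P_{jj}$ for $e=\{i,j\}$. For $|\Omega|\le Ld$, Lemma 1 and (5) give
$$\sum_{e\in\Omega}Q_{ee}\le(n+1)\max_{|T|\le\lceil2Lp\rceil}\sum_{i\in T}P_{ii}\le C\beta d,$$
provided $\eta$ is small. Lemma 4 now yields
$$\log\mathbb P(\mathcal K(W))\le pn\big(\log\beta+\tfrac12\big)-\tfrac n4(2+\Theta)+\iota pn .$$

The mutual information $I(W;H)$ is the mean divergence of the law of $H$ given $W$ from the uniform law, minus $\log(1/\mathbb P(\mathcal A))$. By (2),
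$$I(W;H)\ge-pn\big(\log\beta+\tfrac12\big)+\tfrac n4(2+\Theta)-\iota pn .$$
Adding (4), all main terms but one cancel, and $h(W)\ge ph_0-\iota pn$. Since $\mathbb E\|w_l\|^2\le1+\iota$,
$$\mathrm{KL}\big(W\,\|\,N(0,I/n)^{\otimes p}\big)\le\iota pn\qquad\text{for every }p. \tag{6}$$

**Transport.** Let $d_l$ be the mean divergence from $N(0,I/n)$ of $w_l$ given its predecessors. Apply (T3) successively, as in Marton's coupling argument (see [20]). This gives independent $z_l\sim N(0,I/n)$ with $\mathbb E\|w_l-z_l\|^2\le2d_l/n$.

By the chain rule, (6) bounds every partial sum of the $d_l$. Since $c_l^2$ is nonincreasing, summation by parts gives
$$\mathbb E\|\zeta/\sqrt n-z_0\|^2+\sum_{l\ge1}c_l^2\,\mathbb E\|v_l-z_l\|^2\le\iota .$$
The matrix with columns $z_l$ has operator norm bounded in $L^2$. Therefore $\mathbb E\|\sum_lc_l(v_lv_l^\top-z_lz_l^\top)\|_F\le\iota$.

Finally, $\chi(\sqrt nz_0,n\sum c_lz_lz_l^\top)$ is an average over $k$-tuples of $n$ independent rows. It has mean $\chi^*(c)+O(1/n)$ and variance $O(1/n)$. For small $\beta$ this contradicts (3). ∎

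### A.5 Proof of Lemma 3

Order the eigenvectors of a symmetric $Y$ by eigenvalue, and place the $k$-th in block $\lceil km/n\rceil$. Let $P_j^m(Y)$ project onto block $j$, and define
$$\mathcal E_m^YB=\sum_jP_j^m(Y)BP_j^m(Y),\qquad d_m(X,Y)^2=\sum_j\|P_j^m(X)-P_j^m(Y)\|_2^2 .$$
For a Wigner matrix and fixed $m$, sandwiching by continuous functions in (T1) gives
$$\max_{j,i,i'}\big|P_j^m(Y)_{ii'}-\delta_{ii'}/m\big|=o(1). \tag{7}$$

Throughout this subsection,
$$X=\sqrt{1-\varepsilon}\,H_0+\sqrt\varepsilon\,G,$$
where $H_0$ has the law of $H$ and $G$ is a GOE matrix independent of $H_0$.

**Lemma 5 (Projected Sparse Noise).** Fix $K,\gamma>0$. Let $q$ be sufficiently small, and put $\varepsilon=4q(1-q)$. Let $Q$ be an orthogonal projection in $\mathbb R^N$ with $\max Q_{ee}\le K\varepsilon$ and $\sum|Q_{ee'}|^3\le K\varepsilon^3N$. Let $\delta_e=\pm2(b_e-q)$, with fixed signs and independent Bernoulli$(q)$ variables $b_e$. Then $W_2(Q\delta,\sqrt\varepsilon\,Qg)^2\le\gamma\varepsilon^2N$.

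*Proof.* The rank of $Q$ is at most $K\varepsilon N$. Replace $b_e-q$ by a centered Poisson variable of parameter $\varepsilon/4$. Under the monotone coupling the difference has variance $O(\varepsilon^2)$, so the squared transport cost is $O(K\varepsilon^3N)$.

Write $\mathcal N_s=N(0,sQ)$ and fix $\beta\in(0,1)$. Convolving both laws with $\mathcal N_{\beta\varepsilon}$ has squared cost $O(\beta K\varepsilon^2N)$.

Let $a_e$ be $\pm2$ times column $e$ of $Q$, so that $\sum a_ea_e^\top=4Q$. Consider the vector equal to $a_e$ with probability $h$ for each $e$, and to zero otherwise. Let $\pi_h$ be its law after centering. As $h\to0$ with $N$ fixed, the convolution of $\varepsilon/(4h)$ copies of $\pi_h$ converges to the projected Poisson law.

Differentiating at $h=0$, the density of $\mathcal N_s*\pi_h$ relative to $\mathcal N_{s+4h}$ is $1+h\psi_s+O(h^2)$ in $L^2$, where
$$\psi_s(x)=\sum_e\Big[e^{\langle a_e,x\rangle/s-\|a_e\|^2/2s}-1-\frac{\langle a_e,x\rangle}s-\frac12\Big(\frac{\langle a_e,x\rangle^2}{s^2}-\frac{\|a_e\|^2}s\Big)\Big].$$
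The subtracted terms are the Hermite components of degree at most two. Thus, for $s\in[\beta\varepsilon,2\varepsilon]$,
$$\|\psi_s\|_{L^2(\mathcal N_s)}^2=\sum_{e,e'}\sum_{j\ge3}\frac{\langle a_e,a_{e'}\rangle^j}{j!\,s^j}\le C(K,\beta)N .$$

By (T3) and $\mathrm{KL}\le\chi^2$, one step costs at most $h\sqrt{4\varepsilon C(K,\beta)N}+o(h)$ in $W_2$, uniformly in $s$. Convolution does not increase $W_2$, so these costs add over the steps. Letting $h\to0$, the total squared cost is $O_{K,\beta}(\varepsilon^3N)$. Choose $\beta$ small, and then $\varepsilon$ small. ∎

**Lemma 6 (Coupling below the Noise Scale).** For all $L,\gamma>0$ there are $\varepsilon\in(0,\gamma)$ and a coupling of $H$ with $(H_0,G)$ such that, for large $n$, $\mathbb E\|H-H_0\|_2^2\le2\varepsilon$ and $\mathbb E\,d_m(H,X)^2\le\gamma$ for all $m\le L/\varepsilon$.

*Proof.* Write $F_t(Y)=e^{\mathrm itY}$. We begin with three estimates.

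First, any two coupled Wigner matrices satisfy
$$d_m(Y,Y')^2\le\frac{Cm}T+\frac2T\int_0^T\|F_t(Y)-F_t(Y')\|_2^2\,dt+o(1). \tag{8}$$
To see this, give each pair of eigenvectors, one from each matrix, mass equal to their squared inner product divided by $n$. The left side is twice the mass of pairs in different blocks. The time average of the integrand bounds the mass of pairs whose eigenvalues differ by more than $2/T$. The other pairs in different blocks lie within $2/T+o(1)$ of a block boundary, and have mass at most $Cm/T+o(1)$.

Second, in the eigenbasis of $Y$, the derivative of $F_t$ multiplies entry $(k,l)$ by a number of modulus at most $\omega_{kl}=\min(t,2/|y_k-y_l|)$, where the $y_k$ are the eigenvalues. As $\rho$ has bounded density,
$$\max_k\frac1n\sum_l\omega_{kl}^2\le Ct+o(1),\qquad \frac1{n^2}\sum_{k,l\text{ in different blocks}}\omega_{kl}^2\le C\sqrt{mt}+o(1). \tag{9}$$
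For the second bound, the $y_k$ within $u$ of a boundary contribute $Cmut$ and the others contribute $C/u$. Then optimize $u$.

Third, suppose $Y,Y'$ depend affinely on $N$ independent coordinates with bounded third moments, each entering through matrices of trace norm $O(n^{-1/2})$. By Duhamel's formula, the third partial derivatives of $\|F_t(Y)-F_t(Y')\|_2^2$ are $O(t^3n^{-5/2})$. Lindeberg replacement by Gaussians with the same means and variances therefore changes its expectation by $o(1)$.

**The coarse scale.** Replace $H_0$ by a GOE matrix in this way. For standard Gaussian vectors with correlation $r\ge0$, the Hermite expansion gives $\mathbb E\|F(g)-F(g')\|^2\le2(1-r)\mathbb E\|\nabla F\|^2$. With (9), this yields $\mathbb E\|F_t(X)-F_t(H_0)\|_2^2\le C\varepsilon t+o(1)$.

Fix a small $\beta\ge\varepsilon$ and put $m_0=\lceil\beta/\varepsilon\rceil$. Optimizing $T$ in (8) gives
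$$\mathbb E\,d_{m_0}(X,H_0)^2\le C\sqrt\beta+o(1). \tag{10}$$

**The coupling.** Obtain $H$ from $H_0$ by flipping each coordinate with probability $q$, where $\varepsilon=4q(1-q)$. Then $H=\sqrt{1-\varepsilon}\,H_0+\Delta$, and given $H_0$ the coordinates of $\Delta$ are as in Lemma 5.

Let $Q=\mathcal E_{m_0}^{H_0}$ and $Q^\perp=1-Q$. By (7), $Q_{ee'}=\delta_{ee'}/m_0+o(1)$ uniformly. Since $\sum_{e'}Q_{ee'}^2=Q_{ee}$, it follows that $\sum|Q_{ee'}|^3=N(m_0^{-3}+o(1))$. So Lemma 5 applies whp, with $K$ depending only on $\beta$.

Thus, for any $\gamma'>0$ and small enough $\varepsilon$, we can couple a GOE matrix $G_1$ with $\Delta$, given a typical $H_0$, so that
$$\mathbb E\big[\|Q\Delta-\sqrt\varepsilon\,QG_1\|_2^2\mid H_0\big]\le\gamma'\varepsilon^2 .$$
For other $H_0$ use any coupling. With a fresh GOE matrix $G_2$, put
$$G=QG_1+Q^\perp G_2,\qquad X'=\sqrt{1-\varepsilon}\,H_0+Q\Delta+\sqrt\varepsilon\,Q^\perp G_2 .$$
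Given $H_0$, the matrix $G$ is GOE, as required. Also $\mathbb E\|F_t(X)-F_t(X')\|_2^2\le t^2\varepsilon^2\gamma'+o(1)$.

**The remaining noise.** The map $Q$ contracts the trace norm. So in $\mathbb E\|F_t(H)-F_t(X')\|_2^2$ we may replace $\Delta$ by Gaussian noise, conditionally on $H_0$ and $G_2$. The result is twice the mean conditional variance of $F_t(X)$ given $H_0$ and $QG$. The Gaussian Poincaré inequality bounds it by
$$\frac{C\varepsilon}{n^2}\,\mathbb E\sum_{k,l}\omega_{kl}^2\,\|Q^\perp(w_kw_l^\top)\|_F^2,$$
where the $w_k$ are the eigenvectors of $X$.

Let $a_k$ be the squared norm of the part of $w_k$ outside the block of $H_0$ with the same block index. Then $\frac1n\sum a_k=\frac12d_{m_0}(X,H_0)^2$. For $k,l$ in the same block, $\|Q^\perp(w_kw_l^\top)\|_F^2\le a_k+a_l$. By (9) and (10), the display is at most $C\varepsilon(t\sqrt\beta+\sqrt{m_0t})+o(1)$.

Now apply (8) with $T=L'/\varepsilon$ and $L'\ge1$:
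$$\mathbb E\,d_m(H,X)^2\le C\big(L/L'+L'\sqrt\beta+L'^2\gamma'\big)+o(1).$$
Choose $L'$, then $\beta$ and $\gamma'$, then $\varepsilon$. ∎

**Lemma 7 (Block Rotations).** For all $K\ge1$ and $\gamma>0$ there are integers $L_1,L_2$ with the following property. Let $\varepsilon\in(0,1)$, $m=\lceil L_1/\varepsilon\rceil$ and $m'=L_2m$. Write $\overline B$ for the orthogonal projection of $B$ onto the span of the $P_j^m(X)$. There is $\eta>0$ such that, for any $\eta$-family $\mathcal Y$ determined by $H_0$ and for large $n$, with probability at least $1-\gamma$,
$$\Big|\operatorname{av}Y_{ij}\Big(e^{\mathrm i\sqrt nB_{ij}}-e^{\mathrm i\sqrt n\,\overline B_{ij}}e^{-\|B-\overline B\|_2^2/2}\Big)\Big|\le\gamma \tag{11}$$
for all $Y\in\mathcal Y$ and all symmetric $B=\mathcal E_{m'}^XB$ with $\|B\|\le K$.

*Proof.* Diagonalize $X=W\Lambda W^\top$. Let $O$ be block diagonal, with an independent Haar special orthogonal matrix on each of the $m$ blocks. Put $X^O=WO\Lambda O^\top W^\top$, which has the same projections $P_j^m$ as $X$.

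**The rotated matrix.** Fix $H_0$ and an $X$ satisfying (7). The matrices to be tested for $X^O$ are $B=WO\Gamma O^\top W^\top$, where $\|\Gamma\|\le K$ and $\Gamma$ is block diagonal with $m'$ blocks. For fixed $\Gamma$, neither $\overline B$ nor $\|B-\overline B\|_2$ depends on $O$. For $i\ne i'$,
$$\sqrt n\,(B-\overline B)_{ii'}=\sqrt n\sum_{j=1}^m\langle O_j^\top a_j,\Gamma_jO_j^\top b_j\rangle .$$
Here $\Gamma_j$ is traceless with $\|\Gamma_j\|\le2K$. By (7), $\|a_j\|^2$ and $\|b_j\|^2$ are $1/m+o(1)$, and $\langle a_j,b_j\rangle=o(1)$.

The component of $b_j$ parallel to $a_j$ contributes $o(1)$ in $L^2$, because the traceless quadratic form has mean zero and variance $O(1/n)$. Given $O_j^\top a_j$, the other component is rotated to a uniform point on a sphere. So the $j$-th summand is asymptotically centered Gaussian with variance $\|\Gamma_j\|_F^2/n$, uniformly in $\Gamma,i,i'$. The summands are independent, so the average in (11) has mean $o(1)$.

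This average is $2K/\sqrt n$-Lipschitz in $O$. By (T5), it exceeds $\gamma/2$ with probability at most $e^{-3c_1n^2/m}$, where $c_1=c_1(K,\gamma)$. It is also $O(K)$-Lipschitz in $\Gamma$ for $\|\cdot\|_2$, so a net of $(CK^2/\gamma)^{n^2/m'}$ matrices $\Gamma$ suffices. Take $L_2=L_2(K,\gamma)$ large and $\eta=c_1/m$. The probability that $X^O$ satisfies (7) but violates (11) is then at most $e^{-c_1n^2/m}$.

**The cost of rotating.** Given $H_0$, the density of $X$ is $p(X)\propto\exp(-\frac n{4\varepsilon}\|X-\sqrt{1-\varepsilon}H_0\|_F^2)$. The rotation is reversible for Lebesgue measure, so $X^O$ has density $X\mapsto\mathbb E_O\,p(X^O)$. Moreover $\|X^O\|_F=\|X\|_F$ and $\mathbb E_OX^O=\overline X$. By Jensen's inequality,
$$\mathrm{KL}\big((H_0,X)\,\|\,(H_0,X^O)\big)\le\mathbb E\log\frac{p(X)}{p(X^O)}=\frac{n^2}{2\varepsilon}\,\mathbb E\,\tau\big(\sqrt{1-\varepsilon}\,H_0(X-\overline X)\big).$$

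In the free limit, $\sqrt{1-\varepsilon}\,H_0-(1-\varepsilon)X$ is centered and free from $X$. Hence $\mathbb E\,\tau(\sqrt{1-\varepsilon}\,H_0f(X))\to(1-\varepsilon)\int xf\,d\rho$ for polynomials $f$.

Let $I_1,\dots,I_m$ be the consecutive intervals of $\rho$-mass $1/m$, and let $f_0(x)$ be $x$ minus its $\rho$-mean on the interval containing it. For a polynomial $f$, the norm $\|X-\overline X-f(X)\|_2$ tends to $\|f_0-f\|_{L^2(\rho)}$. So the expected trace above tends to $(1-\varepsilon)\int xf_0\,d\rho=(1-\varepsilon)\int f_0^2\,d\rho$. Since $|I_j|\le Cm^{-2/3}\min(j,m+1-j)^{-1/3}$,
$$\int f_0^2\,d\rho\le\frac1m\sum_j|I_j|^2\le\frac C{m^2}. \tag{12}$$

The divergence is therefore at most $Cn^2/(\varepsilon m^2)+o(n^2)$. By (2), $X$ violates (11) with probability at most $C/(c_1\varepsilon m)+o(1)\le C/(c_1L_1)+o(1)$. Take $L_1$ large. ∎

*Proof of Lemma 3.* Assume $K\ge1$, let constants depend on $K$, and fix a small $\beta$. Take $L_1,L_2$ from Lemma 7 with accuracy $\beta$. Take the coupling of Lemma 6 with $L=2L_1L_2$ and accuracy $\beta^3$. With probability $1-O(\beta)$, each of $d_m(H,X)$, $d_{m'}(H,X)$, $\|H-H_0\|_2$ and $\|H-X\|_2$ is at most $\beta$.

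Let $B$ satisfy the hypotheses. In the eigenbasis of $H$, split its entries according to whether the two eigenvalues differ by more than $u$. This gives
$$\|B-\mathcal E_{m'}^HB\|_2^2\le\eta^2/u^2+Cm'u+o(1),$$
which is at most $\beta^2$ for suitable $u$ and small $\eta$. The map $\mathcal E_{m'}^Y$ is the average of conjugations by $\sum_j\pm P_j^{m'}(Y)$, so $\|\mathcal E_{m'}^HB-\mathcal E_{m'}^XB\|_2\le2Kd_{m'}(H,X)$. Thus $B_1=\mathcal E_{m'}^XB$ satisfies $\|B-B_1\|_2=O(\beta)$.

Write $\overline{B_1}=\sum_jc_jP_j^m(X)$, with $|c_j|\le K$. This matrix is within $O(\beta)$ of $\sum_jc_jP_j^m(H)$ in $\|\cdot\|_2$. Also $\tau\overline{B_1}=\tau B$, and (12) gives $\tau(X\overline{B_1})=\tau(\overline XB_1)=\tau(HB)+O(\beta)$. Hence $\|\overline{B_1}-f(H)\|_2=O(\beta)$ for some $f\in C_c^\infty$ with $\int f\,d\rho=\int xf\,d\rho=0$. The function $f$ can be taken from a finite set depending only on $K,\beta,m$.

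Let $S_0$ be the off-diagonal sign matrix of $H_0$. Apply Lemma 7 to $B_1$ and the arrays $Y_{ij}(S_0)_{ij}^r$. Since $\operatorname{av}|S_{ij}-(S_0)_{ij}|\le\beta$,
$$\operatorname{av}Y_{ij}S_{ij}^re^{\mathrm i\sqrt nB_{ij}}=e^{-\|B_1-\overline{B_1}\|_2^2/2}\operatorname{av}Y_{ij}S_{ij}^re^{\mathrm i\sqrt nf(H)_{ij}}+O(\beta).$$

For fixed $f$ and $Y$, the last average has mean $\mathbf 1_{r=0}\,e^{-\frac12\int f^2d\rho}\operatorname{av}Y_{ij}+o(1)$, by (T2). Changing $\delta N$ signs changes it by at most $C_f\sqrt\delta$, since $H\mapsto f(H)$ is Lipschitz in Frobenius norm. By concentration on the discrete cube, it is within $\beta$ of its mean except with probability $e^{-c(f,\beta)n^2}$. For small $\eta$ we can take a union bound over $f$, $Y$ and $r$.

Finally, $\|B_1-\overline{B_1}\|_2^2+\int f^2d\rho=\|B\|_2^2+O(\beta)$. Take $\beta$ small in terms of $K$ and $\gamma$. ∎

### A.6 Proof of Proposition 2

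By (T6), weak convergence of the scores $Z_{ab}$ implies convergence of the rounded laws, uniformly in the thresholds.

For compactness, order $|c_1|\ge|c_2|\ge\cdots$ and pass to a subsequence on which every parameter converges. By the central limit theorem, any mass lost from $\sum c_l^2$ is added to $\sigma^2$. The limiting parameters serve for all $k$.

By (1) and Lemma 1, for $i\ne j$,
$$(M_\mu)_{ij}=\kappa_1A_{ij}+\kappa_2+\frac{\kappa_2}{\sqrt n}(\zeta_i+\zeta_j+e_{ij})+s(R_\nu)_{ij},\qquad\operatorname{av}e_{ij}^2=o(1).$$
Put $\varrho=(2\kappa_2^2/n+s^2)^{1/2}$. If $\varrho=0$, the output is $A$ or the empty graph, which corresponds to infinite thresholds. Otherwise Proposition 1 shows that the sampled law is within $o(1)$, uniformly in $\mu$, of the model with
$$c_0=\frac{\kappa_2}{\varrho\sqrt n},\quad c_{l-1}=\frac{s\nu_l}\varrho,\quad\sigma=0,\quad t_0=\frac{1/2-\kappa_2}\varrho,\quad t_1=t_0-\frac{\kappa_1}\varrho. \tag{13}$$

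Conversely, by compactness it suffices to approximate each model in a dense subset. So assume finite thresholds, $0<c_0<1/\sqrt2$, and $c_l=0$ for $l>p$. Consider the vector
$$(c_1,\dots,c_p,\ \sigma/\sqrt n,\ -\sigma/\sqrt n,\ \sigma/\sqrt n,\dots)\in\mathbb R^{n-1}.$$
Because the $\lambda_l$ are monotone, it is within $o(1)$ of $\sqrt{1-2c_0^2}\,\nu$ for a unit vector $\nu\in\mathcal V$. Choose
$$\varrho=\frac1{2(t_0+c_0\sqrt n)},\quad\kappa_2=c_0\varrho\sqrt n,\quad\kappa_1=(t_0-t_1)\varrho,\quad s=\varrho\sqrt{1-2c_0^2}.$$
Then (13) and the central limit theorem give the desired law. ∎

### A.7 Proofs of the Corollaries

*Proof of Corollary 1.* Let $T$ be the score in Definition 2 without the term $\sigma g$. The output graphon of the model is
$$W^*=\tfrac12\sum_{r=0,1}\mathbb P(T+\sigma g>t_r\mid T).$$
If $\sigma=0$, its values lie in $\{0,\frac12,1\}$. If $\sigma>0$, it is either constant or a strictly increasing function of a nonzero Gaussian polynomial $T$. In the latter case its value distribution has no atoms, by (T6).

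Graphons with the same sampled laws for all $k$ have the same value distribution [24, Chapter 13]. So no model matches $W$ for all $k$. By the compactness argument in A.6, for some $k$ the sampled law of $W$ has positive distance from those of all models. Proposition 2 and the counting lemma [24, Chapter 10] finish the proof. ∎

*Proof of Corollary 2.* It suffices to work in the model (13), along subsequences. If $\kappa_1=0$, the output is independent of $A^*$ and the error is $1/2$.

Otherwise put $s'=2s/\kappa_1$. Since $\mu$ vanishes on $D$, the vector $\theta_l+\sqrt n\,s'\nu_l$ is constant there. Let $y_l=(\bar\theta_D-\theta_l)\mathbf 1_{l\in D}$, where $\bar\theta_D$ is the mean over $D$. Then $y$ is orthogonal to that vector. With sums over $l\ge2$, we have $\frac1n\sum y_l^2\to v$, $\frac1n\sum y_l\theta_l\to-v$ and $\frac1n\sum\theta_l^2\to1$. As $\nu\perp\theta$,
$$\frac{s'}{\sqrt n}\sum_l\nu_l(y_l+v\theta_l)\to v,\qquad\frac1n\sum_l(y_l+v\theta_l)^2\to v(1-v).$$
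In particular $s\ne0$.

If $|s'|\to\infty$, then $t_0-t_1\to0$ and the error tends to $1/2$ by (T6). Suppose $s'$ is bounded, and let $\nu'$ keep the coordinates with $|\nu_l|\le n^{-1/4}$. The other coordinates contribute $o(1)$ to the first sum, so Cauchy–Schwarz gives
$$|s'|\,\|\nu'\|\ge\sqrt{v/(1-v)}-o(1).$$

Given the remaining latent variables, the output bit is a threshold test on
$$(2A^*_{12}-1)+s'\sum_l\nu'_l\xi_{1l}\xi_{2l}.$$
The noise is asymptotically Gaussian, with variance at least $v/(1-v)-o(1)$. Any such test errs with probability at least $\Phi(-\sqrt{(1-v)/v})-o(1)$.

For the shifted spectrum in the statement, least squares gives $\kappa_1\to1-v$, $s'\to\sqrt{v/(1-v)}$ and $\max|\nu_l|=O(n^{-1/2})$. Since $\lambda_1/n\to1/2$, we also have $\kappa_2=(1-\kappa_1)/2+o(1)$. The noise is thus asymptotically Gaussian and the threshold is centered, so the bound is attained. ∎
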